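\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\cav}{cav}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hull}{\mathcal{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Means}{\mathcal{E}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tr}{\widetilde{r}}
\newcommand{\tu}{\widetilde{u}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\arraystretch}{1.3}

\title{Optimal Zero-Shot Bounds on the Value Function\\ in Compositional Reinforcement Learning}
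\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In compositional reinforcement learning (RL), a new reward is built by applying a function $F$ to the rewards of tasks that are already solved. For certain $F$, it is known that applying $F$ to the solved value functions bounds the new optimal value function from one side. We give double-sided bounds for an arbitrary composition, in both standard and entropy-regularized RL, which need neither the dynamics nor further training. For transformations of one task, the bounds are explicit and exact: at every discount factor and temperature, each value between them occurs in some environment. For compositions of several tasks, they are exact in standard RL when the set of rewards is convex, and asymptotically exact for long horizons in general. The policy extracted from the lower bound earns at least that bound. Given the same inputs, our interval lies inside the known Bellman-residual interval and can be narrower by an arbitrarily large factor. Finally, we determine, up to an additive constant, all functions on $\R^M$ for which the earlier one-sided bounds hold.
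\end{abstract}

\section{Introduction}

An agent that has solved several tasks in an environment should not have to start again when the reward changes. Compositional RL studies the case in which the new reward is a function $F$ of the old rewards. Exact formulas for the new optimal value function $\tQ$ require special dynamics or rewards \citep{Todorov,vanNiekerk,Tasse}. In general one looks for bounds, which can be used to clip value estimates during training and to certify a policy before it is deployed.

\citet{UAI} gave sufficient conditions under which $F(Q)$ bounds $\tQ$ from one side, where $Q$ collects the known optimal value functions. The other side of their bound is obtained by solving an auxiliary task. They asked which other functions can be used, how tight the bounds are, and how the answer depends on the discount factor and temperature. They also left open the problem of finding necessary conditions on $F$.

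In this work, we address these questions by following all of the value functions at once, as a single vector. After rescaling, a Bellman backup acts on this vector through two operations: ordinary averaging, and a coordinatewise maximum or soft maximum. The vector therefore stays in the smallest set that contains the reward vectors and is closed under both operations. We compute this set in the main cases of interest, and construct environments showing that it cannot be made smaller.

For example, let a standard RL task have rewards $r\in[0,1]$ and discount factor $\gamma$, and let the new reward be $r^2$. This transformation does not meet the earlier conditions. Our results give
\[
r^2+\frac{1-\gamma}{\gamma}\,(Q-r)^2\;\le\;\tQ\;\le\;r^2+(Q-r)
\]
at every state-action pair, and show that every value in this interval is possible.

\medskip
\noindent\textbf{Main contributions}
\begin{itemize}
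\item Double-sided zero-shot bounds for every composition, with matching environments (Theorem~\ref{thm:main}) and a regret guarantee (Lemma~\ref{lem:regret}).
\item Explicit forms of the bounds for all compositions in standard RL and all transformations in entropy-regularized RL (Sections~\ref{sec:std} and~\ref{sec:soft}).
\item Necessary and sufficient conditions for $F(Q)$ to bound $\tQ$ (Theorem~\ref{thm:library}).
\end{itemize}

\section{Background}

We consider Markov Decision Processes (MDPs) with finitely many states and actions, dynamics $p$, discount factor $\gamma\in(0,1)$, and a prior policy $\pi_0$ of full support. The inverse temperature is $\beta\in(0,\infty]$, with $\beta=\infty$ denoting standard RL. For vectors $z^1,\dots,z^N$ and positive weights $\lambda_l$ summing to one, define the \emph{$\beta$-mean} coordinatewise by
\[
\m_\beta(z;\lambda)=\frac1\beta\log\sum_l\lambda_l e^{\beta z^l},\qquad \m_\infty(z;\lambda)=\max_l z^l .
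\]
The optimal action-value function for a reward $r$ is the unique solution of
\begin{equation}\label{eq:bellman}
Q(s,a)=r(s,a)+\gamma\E_{s'\sim p(\cdot|s,a)}\m_\beta\big(Q(s',\cdot);\pi_0(\cdot|s')\big).
\end{equation}
When $\beta<\infty$, the value of a policy $\pi$ always means its soft value, which includes the cost $\beta^{-1}\log(\pi/\pi_0)$ at each subsequent decision.

We are given $M$ \emph{primitive} tasks, with rewards $r=(r^{(1)},\dots,r^{(M)})$ and known optimal values $Q=(Q^{(1)},\dots,Q^{(M)})$. The \emph{composite} task has reward $\tr$ and unknown optimal value $\tQ$. All tasks share $p,\gamma,\beta$ and $\pi_0$. Following \citet{UAI}, we speak of a \emph{transformation} when $M=1$. Inequalities between vectors are coordinatewise.

\begin{definition}
A \textbf{reward set} is a nonempty compact set $G\subset\R^M\times\R$ such that $(r(s,a),\tr(s,a))\in G$ for all $s,a$.
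\end{definition}

If $\tr=F(r)$ with $F$ continuous, one may take the graph of $F$ over a box containing the primitive rewards. For any $\tr$, one may take the finite set of reward vectors that actually occur. We write points of $\R^M\times\R$ as $(x,y)$.

Values are comparable with rewards only after rescaling. Throughout the paper,
\begin{equation}\label{eq:scale}
h=\frac{\gamma}{1-\gamma},\qquad b=\frac{\beta}{1-\gamma},\qquad u=\frac{Q-r}{h},\qquad \tu=\frac{\tQ-\tr}{h}.
\end{equation}
The vector $u(s,a)\in\R^M$ is known to the agent, and the number $\tu(s,a)$ is to be bounded.

\begin{definition}
Let $\Means_b(S)$ denote the set of all $b$-means of finitely many points of $S$. A set $K$ is \textbf{stable} if it is closed, convex, and $\Means_b(K)\subseteq K$. The \textbf{reward hull} $\Hull$ is the intersection of all stable sets containing $G$. Its lower and upper boundaries are
\[
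L(x)=\min\{y:(x,y)\in\Hull\},\qquad U(x)=\max\{y:(x,y)\in\Hull\},
\]
defined for $x$ in the projection of $\Hull$ to $\R^M$.
\end{definition}

Boxes are stable, so $\Hull$ is compact. It depends only on $G$ and $b$. We will measure tightness against the following set.

\begin{definition}
The \textbf{attainable set} $\Z_\gamma$ consists of all vectors $(u(s,a),\tu(s,a))$ arising in finite MDPs with reward set $G$, discount factor $\gamma$ and inverse temperature $(1-\gamma)b$. The states, actions, dynamics and prior are arbitrary.
\end{definition}

\section{Previous Work}

Exact composition rules are known for linearly solvable and goal-based problems \citep{Todorov,vanNiekerk,Tasse}. \citet{Terres} recently described an obstruction to extending the Boolean rules to stochastic dynamics. For general dynamics, \citet{Haarnoja} bounded the soft value of an average of rewards by the average of the soft values, with a learned term on the other side. \citet{Hunt} and \citet{AAAI} learn the exact correction instead.

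The closest work is that of \citet{UAI}. Their Lemmas 4.1 and 5.1 give $f(Q)\le\tQ\le f(Q)+C$ when $f$ is convex, subadditive, satisfies $f(\gamma x)\le\gamma f(x)$, and obeys a Jensen-type inequality for $\m_\beta$. Here $C$ is the optimal value of an auxiliary task whose reward depends on $p$. Their Lemmas 4.3 and 5.3 treat the reversed conditions. They call the functions admitting such bounds the Transfer Library.

\citet{Leveraging} and \citet{Boosting} removed the restrictions on $f$ by using the extreme values of the Bellman residual, in the spirit of \citet{MacQueen}. To our knowledge these are the best existing bounds for an arbitrary composition that avoid solving another task. Computing the residual requires the dynamics or samples from them. For linear compositions in standard RL, \citet{Nemecek} and \citet{Kim} give upper bounds from the primitive values, and lower bounds from successor features \citep{Barreto}, which must be learned in addition. We return to the residual bounds in Section~\ref{sec:compare}.

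Our geometric arguments have precedents in tropical convexity. The convexity of max-closures of convex sets, and the sign patterns of half-spaces closed under maxima or tropical combinations, appear in various forms in \citet{Bodirsky}, \citet{Hill} and \citet{Acevedo}. \citet[Theorem 1.10]{Hill} show that tropical and ordinary convex hulls commute in the plane. Lemma~\ref{lem:plane} below is a finite-temperature counterpart, with a different proof. Describing attainable payoffs as a fixed point of a map on sets is familiar from repeated games \citep{APS}, and set-valued Bellman contractions are studied by \citet{Li}.

\section{Bounds from the Reward Hull}\label{sec:hull}

We begin with the results common to standard and entropy-regularized RL. All proofs are in the Supplementary Material. Distances between sets are Hausdorff distances in the maximum norm, and $\delta$ is the diameter of $G$ in that norm.

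\begin{theorem}[Optimal Zero-Shot Bounds]\label{thm:main}
Let $\gamma\in(0,1)$ and $\beta\in(0,\infty]$. In every MDP with reward set $G$, at every state-action pair,
\begin{equation}\label{eq:main}
Q_L\doteq\tr+h\,L\!\left(\frac{Q-r}{h}\right)\;\le\;\tQ\;\le\;\tr+h\,U\!\left(\frac{Q-r}{h}\right)\doteq Q_U .
\end{equation}
Equivalently, $\Z_\gamma\subseteq\Hull$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $M=1$, or if $\beta=\infty$ and $G$ is convex, then $\Z_\gamma=\Hull$. For every $g\in G$ and $z\in\Hull$, some MDP has a state-action pair with $(r,\tr)=g$ and $(u,\tu)=z$.
\item For all $M$ and $G$, and each fixed $b\in(0,\infty]$, the sets $\Z_\gamma$ converge to $\Hull$ as $\gamma\to1$.
\item For all $M$, $G$, $\beta$ and $\gamma$, the closure of $\Z_\gamma$ is the unique nonempty compact fixed point of
\[
\Phi(S)=\conv\Means_b\big((1-\gamma)G+\gamma S\big).
\]
The sets $\Phi^N(\Hull)$ contain $\Z_\gamma$ and lie within $\gamma^N\delta$ of it.
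\end{enumerate}
\end{theorem}

In case (i), the interval $[Q_L,Q_U]$ is precisely the set of values of $\tQ(s,a)$ compatible with $G$ and with the rewards and primitive values at $(s,a)$. No bound computed from these data can improve either end. We then call the bounds \emph{exact}. In the remaining cases, part (iii) refines them to the optimal bounds by an iteration that does not involve the MDP.

The lower bound also yields a policy. Let $\pi_L$ be greedy with respect to $Q_L$ if $\beta=\infty$, and let $\pi_L\propto\pi_0\exp(\beta Q_L)$ otherwise.

\begin{lemma}[Regret]\label{lem:regret}
The value of $\pi_L$ on the composite task satisfies $\tQ^{\pi_L}\ge Q_L$. Consequently,
\[
\tQ(s,a)-\tQ^{\pi_L}(s,a)\le h\,\big[U(u(s,a))-L(u(s,a))\big].
\]
\end{lemma}

This guarantee is read off at the pair $(s,a)$, with no auxiliary task to evaluate. When the bounds are exact, no policy can be guaranteed more than $Q_L$ from the same data, because $Q_L$ may be the optimal value.

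Next we identify when a boundary of the hull is $F$ itself.

\begin{lemma}[Convex and Concave Conditions]\label{lem:conditions}
Let $G$ be the graph of a continuous function $F$ on a compact box $X\subset\R^M$. The inequality
\begin{equation}\label{eq:rescaled}
\tQ\ge F(r)+h\,F\!\left(\frac{Q-r}{h}\right)
\end{equation}
holds in every MDP with reward set $G$ if and only if
\begin{enumerate}
\item $F$ is convex on $X$, and
\item $F(\m_b(x;\lambda))\le\m_b(F(x);\lambda)$ for all $x^1,\dots,x^N\in X$ and all weights $\lambda$.
\end{enumerate}
In that case $L=F$, and equality is attained for every $r,u\in X$. The same statement holds with both inequalities reversed, ``concave'' in place of ``convex'', and $U$ in place of $L$.
\end{lemma}

Thus the sublinearity hypothesis of \citet{UAI} can be dropped once $F$ is applied on the scale of the rewards. Their other two hypotheses, taken at inverse temperature $b$, become necessary as well as sufficient.

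Finally, we record the linear bounds implied by the hull. Table~\ref{tab:weights} defines the relevant sets of weights.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
& Lower weights $\W^+$ & Upper weights $\W^-$\\
\midrule
$\beta=\infty$ & at most one $w_k$ is positive & $w\ge0$\\
$\beta<\infty$ & $w\le0$; or exactly one $w_k$ is positive and $\sum_k w_k\ge1$ & $w\ge0$ and $\sum_k w_k\le1$\\
\bottomrule
\end{tabular}
\caption{\textbf{Admissible weights} $w\in\R^M$. All four sets are closed.}\label{tab:weights}
\end{table}

\begin{lemma}[Linear Bounds]\label{lem:linear}
For every reward set $G$,
\begin{align*}
L(u)&\ge w\cdot u+\min_{(x,y)\in G}(y-w\cdot x)\quad\text{for all }w\in\W^+,\\
U(u)&\le w\cdot u+\max_{(x,y)\in G}(y-w\cdot x)\quad\text{for all }w\in\W^-.
\end{align*}
\end{lemma}

\section{Standard RL}\label{sec:std}

\subsection{Transformation of Primitive Task}

For a continuous function $f$ on a compact interval, write $\vex f$ for its greatest convex minorant and $\cav f$ for its least concave majorant.

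\begin{lemma}\label{lem:std1}
Let $\beta=\infty$, and let $G$ be the graph of a continuous function $f$ on a compact interval $X$. Then the exact bounds are given by
\[
L(u)=(\vex f)(u),\qquad U(u)=\max_{x\in X,\;x\le u}(\cav f)(x).
\]
\end{lemma}

The two sides differ for a simple reason. The primitive task's optimal policy achieves the reward rate $u$, which gives the lower bound. Any other policy achieves some rate $x\le u$, and the transformed task may prefer it.

\subsection{Generalization to Composition of Primitive Tasks}

With several primitive tasks, each of their optimal policies contributes a lower bound.

\begin{lemma}\label{lem:stdM}
Let $\beta=\infty$ and $P=\conv G$. Then $\Hull=\Means_\infty(P)$, and
\begin{align*}
L(u)&=\max_{1\le k\le M}\ \min\{y:(x,y)\in P,\ x\le u,\ x_k=u_k\},\\
U(u)&=\max\{y:(x,y)\in P,\ x\le u\}.
\end{align*}
\end{lemma}

For finite $G$, these are $M+1$ linear programs with $|G|$ variables each. Table~\ref{tab:std} lists examples.

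\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\multicolumn{3}{c}{Standard RL Results}\\
\midrule
Composite reward & $L(u)$ & $U(u)$\\
\midrule
Square, $r^2$ & $u^2$ & $u$\\
Square root, $\sqrt r$ & $u$ & $\sqrt u$\\
NOT, $-r$ & $-u$ & $0$\\
OR, $\max_k r^{(k)}$ & $\max_k u_k$ & $\min\{1,\sum_k u_k\}$\\
AND, $\min_k r^{(k)}$, $M\ge2$ & $0$ & $\min_k u_k$\\
$\sum_k\alpha_k r^{(k)}$, $\alpha\ge0$ & $\max_k\alpha_ku_k$ & $\sum_k\alpha_ku_k$\\
\bottomrule
\end{tabular}
\caption{Both sides of Eq.~\eqref{eq:main} for primitive rewards in $[0,1]$.}\label{tab:std}
\end{table}

\section{Entropy-Regularized RL}\label{sec:soft}

\subsection{Transformation of Primitive Task}

At finite $\beta$, the exact bounds come from taking an envelope twice: first in exponential coordinates, and then in the original ones.

\begin{lemma}\label{lem:soft1}
Let $\beta<\infty$, and let $G$ be the graph of a continuous function $f$ on a compact interval $X$. Define $\varphi$ on the interval $e^{bX}$ by $\varphi(e^{bx})=e^{bf(x)}$, and set
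\[
f^-(x)=\frac1b\log\big[(\vex\varphi)(e^{bx})\big],\qquad f^+(x)=\frac1b\log\big[(\cav\varphi)(e^{bx})\big].
\]
Then the exact bounds are given by $L=\vex f^-$ and $U=\cav f^+$.
\end{lemma}

Even linear maps have a nonlinear optimal bound on one side, as Table~\ref{tab:soft} shows. Since scaling the reward amounts to scaling the temperature, the table also describes exactly how much the value at one temperature reveals about the value at another.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\multicolumn{3}{c}{Entropy-Regularized RL Results}\\
\midrule
Composite reward & $L(u)$ & $U(u)$\\
\midrule
$\kappa r$, $0\le\kappa\le1$ & $c_\kappa(u)$ & $\kappa u$\\
$\kappa r$, $\kappa\ge1$ & $\kappa u$ & $c_\kappa(u)$\\
$\kappa r$, $\kappa\le0$ (including NOT) & $\kappa u$ & $c_\kappa(u)$\\
\bottomrule
\end{tabular}
\caption{Exact bounds for primitive rewards in $[0,1]$. Here $c_\kappa(u)=\frac1b\log(1-\rho+\rho e^{bu})$ with $\rho=(e^{\kappa b}-1)/(e^b-1)$.}\label{tab:soft}
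\end{table}

These bounds need not tend to those of Section~\ref{sec:std} as $\beta\to\infty$. They hold for every prior, and at any finite $\beta$ a prior can make the best action costly to select.

\subsection{Generalization to Composition of Primitive Tasks}

For $M\ge2$, Lemma~\ref{lem:conditions} identifies one optimal side for OR, for AND, and for convex combinations. The next result gives the best constants on \emph{both} sides of every admissible linear comparison, at every discount factor.

\begin{lemma}\label{lem:softM}
Let $\beta<\infty$ and $w\in\W^+\cup\W^-$. The least and greatest values of $\tu-w\cdot u$ over all MDPs with reward set $G$ are the minimum and maximum of $y-w\cdot x$ over $\Means_b(G)$.

In particular, if $\tr=\frac12(r^{(1)}+r^{(2)})$ and $|r^{(1)}-r^{(2)}|\le d$ everywhere, then
\begin{equation}\label{eq:cosh}
0\le\frac{Q^{(1)}+Q^{(2)}}2-\tQ\le\frac\gamma\beta\log\cosh\frac{\beta d}{2(1-\gamma)},
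\end{equation}
and both ends are attained for all $\gamma$, $\beta$ and $d$.
\end{lemma}

The left inequality in Eq.~\eqref{eq:cosh} is due to \citet{Haarnoja}. The right side is the exact worst-case error of their approximation.

\section{The Transfer Library}\label{sec:library}

\subsection{Necessary and Sufficient Conditions}

We now return to bounds of the original form $F(Q)$, with no restriction on the range of the rewards.

\begin{definition}
A function $\sigma:\R^M\to\R$ is \textbf{lower-admissible} if $\sigma(x)=\max_{w\in W}w\cdot x$ for a nonempty compact set $W\subseteq\W^+$. It is \textbf{upper-admissible} if $\sigma(x)=\min_{w\in W}w\cdot x$ for a nonempty compact set $W\subseteq\W^-$.
\end{definition}

\begin{theorem}[Classification]\label{thm:library}
Fix $\gamma\in(0,1)$ and $\beta\in(0,\infty]$. Let $F:\R^M\to\R$ be any function, and let $\tr=F(r)$.
\begin{enumerate}[label=(\roman*)]
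\item Suppose $F(0)=0$. Then $\tQ\ge F(Q)$ holds in every MDP if and only if $F$ is lower-admissible. In that case $Q_L\ge F(Q)$ for every reward set contained in the graph of $F$.
\item There is a constant $c$ such that $\tQ\ge F(Q)-c$ holds in every MDP if and only if $F-\sigma$ is bounded for some lower-admissible $\sigma$.
\end{enumerate}
The same statements hold for upper-admissible functions, with the inequalities $\tQ\le F(Q)$, $Q_U\le F(Q)$ and $\tQ\le F(Q)+c$.
\end{theorem}

Adding a constant $t$ to $F$ adds $ht$ to $\tQ-F(Q)$. Part (ii) therefore describes all functions admitting either bound, up to vertical shifts. This description is independent of $\gamma$, and depends on $\beta$ only through whether $\beta$ is finite.

For $M=1$, the hypotheses of \citet{UAI}, imposed on $\R$, force $f(0)=0$. Part (i) then leaves only functions that are linear on each half-line. A substantially larger library thus requires a bound of a different form, such as Eq.~\eqref{eq:main} or Eq.~\eqref{eq:rescaled}.

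\begin{remark}
For $\beta<\infty$, the theorem gives $\tQ\le\kappa Q$ when $0<\kappa<1$ and $\tQ\ge\kappa Q$ when $\kappa>1$, and it rules out the opposite inequalities. These two directions are interchanged in Table~2 of the arXiv version of \citet{UAI}. Likewise, the bound $\tQ\le\sum_k\alpha_kQ^{(k)}$ requires $\sum_k\alpha_k\le1$.
\end{remark}

\subsection{Comparison with Bounds that Use the Dynamics}\label{sec:compare}

When expectations under $p$ are available, any table $\widehat Q$ can serve as a primitive solution. Set $\widehat V(s)=\m_\beta(\widehat Q(s,\cdot);\pi_0(\cdot|s))$. Then $\widehat Q$ is optimal for the reward $\widehat r=\widehat Q-\gamma\E_{s'}\widehat V$, an observation used by \citet{Cao} and \citet{Boosting}. The difference $\Delta=\tr-\widehat r$ is the Bellman residual of $\widehat Q$ on the composite task.

\begin{lemma}\label{lem:residual}
Apply Theorem~\ref{thm:main} to the primitive task $(\widehat r,\widehat Q)$, with $G=\{(\widehat r(s,a),\tr(s,a))\}_{s,a}$. Then
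\begin{equation}\label{eq:residual}
\tr+\gamma\E_{s'}\widehat V+h\min\Delta\;\le\;Q_L\;\le\;\tQ\;\le\;Q_U\;\le\;\tr+\gamma\E_{s'}\widehat V+h\max\Delta .
\end{equation}
If $\min\widehat r=0$, $\max\widehat r=1$ and $\tr=2\widehat r$, then the outer interval has width $h$. The inner interval has width $0$ for $\beta=\infty$, and width at most $\frac{2h}{b}\log\cosh\frac b2\le\frac{hb}{4}$ for $\beta<\infty$.
\end{lemma}

The outer bounds in Eq.~\eqref{eq:residual} are Theorem~1 of \citet{Boosting}. They correspond to the two supporting lines of $\Hull$ with slope one. Our bounds are computed from the same quantities and use every supporting line.

Bounds that require solving an auxiliary task use more information, and on a particular MDP they may be tighter than bounds from the primitive values alone. In standard RL, that information can be included in our construction. Take $\widehat Q=f(Q)$. The auxiliary tasks defining $C$ and $\hat C$ in \citet{UAI} then have rewards $\Delta$ and $-\Delta$. Treating either one as a second primitive task, Lemma~\ref{lem:linear} with $w=(1,1)$ or $w=(1,-1)$ gives $Q_U\le f(Q)+C$ or $Q_L\ge f(Q)-\hat C$, respectively.

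\section{Discussion}

We have shown that the reward hull controls what primitive values reveal about a composite value. For transformations the description is complete in both forms of RL: the bounds are explicit, apply to every continuous function, and are attained. For compositions we obtain explicit bounds in standard RL, sharp linear comparisons at finite temperature, and a classification of the Transfer Library.

Some limits of these results should be noted. For $M\ge2$ and finite $\beta$, we do not have a closed form for the whole hull. For $M\ge2$ and nonconvex $G$, the hull can be strictly larger than the attainable set at a fixed discount factor (Remark~\ref{rem:gap}). In these cases the optimal bound is described only by the iteration in Theorem~\ref{thm:main}(iii).

Our optimality statements concern bounds computed from $G$ and the data at a single state-action pair. Further knowledge, such as deterministic dynamics or a lower bound on the prior, may allow tighter bounds. The effect of the new bounds on clipping during training remains to be tested experimentally.

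\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Proofs Applying to Both Standard and Entropy-Regularized RL}\label{app:both}

We use the following elementary facts. The mean $\m_b$ is monotone and commutes with translations, so it is $1$-Lipschitz in the maximum norm. A mean of means is again a mean, so $S\subseteq\Means_b(S)=\Means_b(\Means_b(S))$. If $S\subset\R^{M+1}$ is compact, then so is $\Means_b(S)$. Indeed, for $b<\infty$ it equals $\frac1b\log\conv(e^{bS})$, and for $b=\infty$ each of its points is a maximum of $M+1$ points of $S$.

In constructions we let the number of actions vary between states. This loses no generality, since duplicating an action and splitting its prior mass changes no value.

Fix an MDP and write $g=(r,\tr)$. On functions $\zeta$ from state-action pairs to $\R^{M+1}$, define
\begin{equation}\label{eq:T}
(T\zeta)(s,a)=\E_{s'\sim p(\cdot|s,a)}\m_b\big((1-\gamma)g(s',\cdot)+\gamma\zeta(s',\cdot);\pi_0(\cdot|s')\big).
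\end{equation}
This map acts on each coordinate separately and is a $\gamma$-contraction. We have
\[
(1-\gamma)(Q,\tQ)=(1-\gamma)g+\gamma(u,\tu),\qquad \m_b((1-\gamma)z;\lambda)=(1-\gamma)\m_\beta(z;\lambda).
\]
Hence Eq.~\eqref{eq:bellman} says that $(u,\tu)$ is the fixed point of $T$.

\begin{lemma}\label{lem:attain}
We have $\Z_\gamma=\Phi(\Z_\gamma)$ and
\begin{equation}\label{eq:sandwich}
\conv\Means_b(G)\subseteq\Z_\gamma\subseteq\Hull .
\end{equation}
Each point of $\Z_\gamma$ can be realized together with any prescribed immediate reward vector in $G$.
\end{lemma}

\begin{proof}
Since $\Hull$ is stable and contains $G$, the map $T$ sends $\Hull$-valued functions to $\Hull$-valued functions. Iterating from one such function and using that $\Hull$ is closed, we get $\Z_\gamma\subseteq\Hull$. The fixed point equation gives $\Z_\gamma\subseteq\Phi(\Z_\gamma)$.

Conversely, a point of $\Phi(\Z_\gamma)$ is a finite convex combination
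\[
z=\sum_i p_i\,\m_b\Big(\big((1-\gamma)g^{il}+\gamma z^{il}\big)_l;\lambda^i\Big),\qquad g^{il}\in G,\quad z^{il}\in\Z_\gamma .
\]
Take the disjoint union of MDPs realizing the points $z^{il}$. For each $i$, add a state $s_i$. Its action $l$ has prior probability $\lambda^i_l$, reward vector $g^{il}$, and the same transition law as the pair realizing $z^{il}$. Then add a root state with a single action, which has any desired reward vector in $G$ and leads to $s_i$ with probability $p_i$.

The new states cannot be reached from the old ones, so the old values are unchanged. By Eq.~\eqref{eq:T}, the vector $(u,\tu)$ at a pair is determined by its transition law. It therefore equals $z^{il}$ at $(s_i,l)$ and $z$ at the root. This proves $\Phi(\Z_\gamma)\subseteq\Z_\gamma$ and the last claim.

Finally, an MDP with one state, one action and reward vector $g$ has $(u,\tu)=g$. Thus $G\subseteq\Z_\gamma$, which gives $G\subseteq(1-\gamma)G+\gamma\Z_\gamma$ and hence $\conv\Means_b(G)\subseteq\Phi(\Z_\gamma)=\Z_\gamma$.
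\end{proof}

The remaining work is geometric. Write points as $z=(z_1,\dots,z_{M+1})$ and append a coordinate $z_0=0$. This convention is preserved by averages and by $b$-means.

\begin{lemma}\label{lem:halfspace}
Let $j\in\{0,\dots,M+1\}$, let $c\in\R$, and let $\alpha_i\ge0$ for $i\ne j$. If $b<\infty$, assume also that $\sum_{i\ne j}\alpha_i=1$. Then $\{z:z_j\le\sum_{i\ne j}\alpha_iz_i+c\}$ is stable.
\end{lemma}

\begin{proof}
The set is closed and convex. Let $z^1,\dots,z^N$ belong to it. For $b=\infty$, we have $\max_lz^l_j\le\sum_{i\ne j}\alpha_i\max_lz_i^l+c$. For $b<\infty$, H\"older's inequality gives
\[
\sum_l\lambda_le^{bz^l_j}\le e^{bc}\sum_l\lambda_l\prod_{i\ne j}e^{b\alpha_iz^l_i}\le e^{bc}\prod_{i\ne j}\Big(\sum_l\lambda_le^{bz_i^l}\Big)^{\alpha_i}.
\]
Taking logarithms proves the claim.
\end{proof}

The opposite half-spaces are usually not stable. The next lemma handles them by finding a stable set with a curved boundary inside the half-space.

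\begin{lemma}\label{lem:curved}
Let $b<\infty$, let $j\in\{0,\dots,M+1\}$, and let $\ell(z)=\sum_{i\ne j}\alpha_iz_i-z_j$, where $\alpha$ is a probability vector. Then $\ell$ has the same minimum and the same maximum on $\Hull$ as on $\Means_b(G)$.
\end{lemma}

\begin{proof}
Recall that $G\subseteq\Means_b(G)\subseteq\Hull$. By Lemma~\ref{lem:halfspace}, the set $\{\ell\ge\min_G\ell\}$ is stable, so it contains $\Hull$. This settles the minimum.

Let $z^*$ maximize $\ell$ on the compact set $\Means_b(G)$. For $z\in G$ and $0<t<1$, the $b$-mean of $z^*$ and $z$ with weights $(1-t,t)$ lies in $\Means_b(G)$. The derivative of $\ell$ along this curve at $t=0$ is therefore nonpositive:
\[
\frac1b\sum_{i\ne j}\alpha_i\big(e^{b(z_i-z_i^*)}-1\big)-\frac1b\big(e^{b(z_j-z_j^*)}-1\big)\le0 .
\]
It follows that $G$ is contained in
\[
K=\Big\{z:\ \sum_{i\ne j}\alpha_ie^{b(z_i-z^*_i)}\le e^{b(z_j-z_j^*)}\Big\}.
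\]
The set $K$ is closed. It is convex because, after taking logarithms, the left side is convex in $z$ and the right side is affine. It is closed under $b$-means because its defining inequality is linear in $(e^{bz_0},\dots,e^{bz_{M+1}})$. Hence $\Hull\subseteq K$.

For $z\in K$, Jensen's inequality gives $\sum_{i\ne j}\alpha_i(z_i-z_i^*)\le z_j-z_j^*$, that is, $\ell(z)\le\ell(z^*)$.
\end{proof}

\begin{lemma}\label{lem:plane}
If $M=1$, then $\Hull=\conv\Means_b(G)$ for every $b\in(0,\infty]$.
\end{lemma}

\begin{proof}
Both sets are compact and convex. It suffices to show that each nonzero functional $\theta_1z_1+\theta_2z_2$ has the same maximum on $\Hull$ as on $\Means_b(G)$.

Let $b<\infty$, and put $\theta_0=-\theta_1-\theta_2$. The three numbers $\theta_0,\theta_1,\theta_2$ sum to zero and are not all zero. Hence exactly one is positive or exactly one is negative. The functional is then a positive or negative multiple of some $\ell$ in Lemma~\ref{lem:curved}, and that lemma applies.

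Let $b=\infty$. If at most one of $\theta_1,\theta_2$ is positive, then the half-planes $\{\theta\cdot z\le c\}$ are stable by Lemma~\ref{lem:halfspace}, so the maximum on $\Hull$ is attained on $G$. If both are positive, the maximum is attained at the upper corner of the bounding box of $G$, which lies in $\Means_\infty(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Eq.~\eqref{eq:main} follows from $\Z_\gamma\subseteq\Hull$ and $\tQ=\tr+h\tu$.

(i) For $M=1$, Lemma~\ref{lem:plane} shows that the outer sets in Eq.~\eqref{eq:sandwich} coincide. For $\beta=\infty$ and convex $G$, they coincide by Lemma~\ref{lem:stdM}, whose proof in Section~\ref{app:std} does not use this theorem. The statement about immediate rewards is part of Lemma~\ref{lem:attain}.

(ii) Put $K_0=G$ and $K_{n+1}=\conv\Means_b(K_n)$. These are increasing subsets of $\Hull$. Their union is convex and closed under $b$-means. By continuity its closure is stable, and hence equals $\Hull$. By compactness, $K_n\to\Hull$.

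We claim that every point of $K_n$ is within $n(1-\gamma)\delta$ of $\Z_\gamma$. This holds for $n=0$. Since $\Z_\gamma$ lies in the bounding box of $G$, each of its points is within $(1-\gamma)\delta$ of $(1-\gamma)G+\gamma\Z_\gamma$. So if the claim holds for $n$, each point of $K_n$ is within $(n+1)(1-\gamma)\delta$ of the latter set. Averages and $b$-means are $1$-Lipschitz, so each point of $K_{n+1}$ is within the same distance of $\Phi(\Z_\gamma)=\Z_\gamma$. This proves the claim. The sets $K_n$ do not depend on $\gamma$, so we may let $\gamma\to1$ and then $n\to\infty$.

(iii) By the same Lipschitz property, $\Phi$ multiplies the Hausdorff distance between nonempty bounded sets by at most $\gamma$. It also preserves compactness and inclusions. Since $\Phi(\Z_\gamma)=\Z_\gamma$, the compact sets $\Phi(\overline{\Z_\gamma})$ and $\overline{\Z_\gamma}$ are at distance zero, so they are equal. The contraction property gives uniqueness. Finally, $\Hull$ contains $\Z_\gamma$ and is within $\delta$ of it, and applying $\Phi^N$ gives the last statement.
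\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
The function $\zeta=(u,L(u))$ takes values in $\Hull$, so $T\zeta$ does too. The first $M$ coordinates of $T\zeta$ equal $u$. Its last coordinate is $(1-\gamma)\E_{s'}V_L(s')$, where $V_L(s)=\m_\beta(Q_L(s,\cdot);\pi_0(\cdot|s))$. By the definition of $L$, this coordinate is at least $L(u)$. Multiplying by $h$ and adding $\tr$ gives
\[
Q_L(s,a)\le\tr(s,a)+\gamma\E_{s'}V_L(s')
=\tr(s,a)+\gamma\E_{s'}\E_{a'\sim\pi_L}\Big[Q_L(s',a')-\frac1\beta\log\frac{\pi_L(a'|s')}{\pi_0(a'|s')}\Big].
\]
The equality follows from the choice of $\pi_L$, and the logarithmic term is absent when $\beta=\infty$.

The right side is the policy evaluation operator of $\pi_L$ applied to $Q_L$. This operator is a monotone contraction, so its iterates increase from $Q_L$ to $\tQ^{\pi_L}$. Combining $\tQ^{\pi_L}\ge Q_L$ with $\tQ\le Q_U$ gives the regret bound.
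\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conditions}]
Let $K=\{(x,y):x\in X,\ y\ge F(x)\}$. Since $X\times\R$ is stable, we always have $u\in X$. Thus Eq.~\eqref{eq:rescaled} holds in every MDP exactly when $\Z_\gamma\subseteq K$.

If $\Z_\gamma\subseteq K$, then Eq.~\eqref{eq:sandwich} gives $\conv G\subseteq K$ and $\Means_b(G)\subseteq K$. These inclusions are conditions 1 and 2. Conversely, the two conditions and the monotonicity of $\m_b$ make $K$ stable. Then $G\subseteq\Z_\gamma\subseteq\Hull\subseteq K$. This proves Eq.~\eqref{eq:rescaled} and $L=F$, and Lemma~\ref{lem:attain} gives attainment. For the concave case, use $\{(x,y):x\in X,\ y\le F(x)\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
It suffices to show that $\{y\ge w\cdot x+c\}$ is stable for $w\in\W^+$ and that $\{y\le w\cdot x+c\}$ is stable for $w\in\W^-$. We apply Lemma~\ref{lem:halfspace}. When $b<\infty$ and $j\ne0$, coefficients summing to less than one can be completed by placing the remaining weight on $z_0=0$.

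For $w\in\W^-$, the inequality already has the required form, with $j=M+1$. For $w\le0$, we rewrite it as $0\le y+\sum_k|w_k|x_k-c$, divide by $1+\sum_k|w_k|$, and take $j=0$. If $w_k$ is the only positive entry, we rewrite it as
\[
x_k\le\frac{y+\sum_{i\ne k}|w_i|x_i-c}{w_k}.
\]
The coefficients on the right are nonnegative, and their sum is at most one exactly when $\sum_iw_i\ge1$.
\end{proof}

\section{Proofs for Standard RL}\label{app:std}

\begin{proof}[Proof of Lemma~\ref{lem:stdM}]
A point $z$ lies in $\Means_\infty(P)$ if and only if
\begin{equation}\label{eq:witness}
\text{for each }i\in\{1,\dots,M+1\}\text{ there is }z^i\in P\text{ with }z^i\le z\text{ and }z^i_i=z_i .
\end{equation}
Since $P$ is convex, this condition is preserved by convex combinations. Thus $\Means_\infty(P)$ is convex. It is also compact and closed under maxima, so it is stable. Every stable set containing $G$ contains it, and so $\Hull=\Means_\infty(P)$.

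Fix $u$ in the projection of $\Hull$, and let $L_k(u)$ be the inner minimum in the statement. For $z=(u,y)$, the conditions in Eq.~\eqref{eq:witness} with $i\le M$ say that $y\ge\max_kL_k(u)$. The condition with $i=M+1$ says that $y$ belongs to
\[
J=\{y':(x,y')\in P\text{ for some }x\le u\}.
\]
This is a compact interval containing every $L_k(u)$. The permitted values of $y$ therefore form the interval $[\max_kL_k(u),\max J]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:std1}]
Here $P=\{(x,y):x\in X,\ (\vex f)(x)\le y\le(\cav f)(x)\}$. Lemma~\ref{lem:stdM} gives the formulas, and Theorem~\ref{thm:main}(i) gives exactness.
\end{proof}

\subsection{Examples of Transformations and Compositions}

The first three rows of Table~\ref{tab:std} follow directly from Lemma~\ref{lem:std1}. In the last three rows, the minimum defining $L_k(u)$ is attained at $x=u_ke_k$, where $e_k$ is the $k$th coordinate vector. To see this, note that the three functions are bounded below on $[0,1]^M$ by the linear functions $x_k$, $0$ and $\alpha_kx_k$, respectively, with equality at that point.

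The AND and conical compositions are concave and nondecreasing, so $U=F$. For OR, the function $\min\{1,\sum_kx_k\}$ is a nondecreasing concave majorant. It is attained in $P$ by averaging the indicator vectors of events that have probabilities $x_k$ and whose union has probability $\min\{1,\sum_kx_k\}$. Consecutive arcs of lengths $x_k$ on a circle of length one provide such events.

\begin{remark}\label{rem:gap}
Convexity of $G$ cannot be omitted from Theorem~\ref{thm:main}(i) when $M=2$. Let $\beta=\infty$ and $G=\{(0,0,0),(1,1,0),(1,2,1)\}$. This set is totally ordered, so $\Means_\infty(G)=G$, and it lies in the plane $y=x_2-x_1$. Each point of $(1-\gamma)G+\gamma\Z_\gamma$ is within $\gamma\delta=2\gamma$ of $G$. Hence each point of $\Z_\gamma=\Phi(\Z_\gamma)$ is within $2\gamma$ of that plane. However, $\Hull$ contains $(1,1,\frac12)$, the maximum of $(1,1,0)$ and $(\frac12,1,\frac12)$. This point is at distance $\frac16$ from the plane, so $\Z_\gamma\ne\Hull$ for $\gamma<\frac1{12}$.
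\end{remark}

\section{Proofs for Entropy-Regularized RL}

\begin{proof}[Proof of Lemma~\ref{lem:soft1}]
The map $z\mapsto e^{bz}$ sends $G$ to the graph of $\varphi$. It sends $\Means_b(G)$ to the convex hull of that graph, which is the region between $\vex\varphi$ and $\cav\varphi$. Hence $\Means_b(G)$ is the region between $f^-$ and $f^+$. The convex hull of this region lies between $\vex f^-$ and $\cav f^+$ and fills that space, and it equals $\Hull$ by Lemma~\ref{lem:plane}. Exactness follows from Theorem~\ref{thm:main}(i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:softM}]
The rewritings in the proof of Lemma~\ref{lem:linear} show that $y-w\cdot x$ is a nonzero multiple of some $\ell$ in Lemma~\ref{lem:curved}. Its extreme values on $\Means_b(G)$ and on $\Hull$ therefore agree. By Eq.~\eqref{eq:sandwich}, they are also its extreme values on $\Z_\gamma$.

For Eq.~\eqref{eq:cosh}, take $w=(\frac12,\frac12)\in\W^-$ and let $G$ be the set of reward vectors of the MDP. The middle expression equals $h(w\cdot u-\tu)$, which is nonnegative by Lemma~\ref{lem:linear}. Let $(x,y)$ be the $b$-mean of points $(x^l,y^l)\in G$ with weights $\lambda_l$. Put $t_l=\frac12(x^l_1-x^l_2)\in[-\frac d2,\frac d2]$, and let $\mu$ be the probability vector with $\mu_l\propto\lambda_le^{by^l}$. By concavity of the logarithm,
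\[
w\cdot x-y=\frac1{2b}\Big[\log\sum_l\mu_le^{bt_l}+\log\sum_l\mu_le^{-bt_l}\Big]
\le\frac1b\log\sum_l\mu_l\cosh(bt_l)\le\frac1b\log\cosh\frac{bd}2 .
\]
Since $h/b=\gamma/\beta$, the first part of the lemma gives the upper bound.

Equality holds for the equally weighted mean of $(d,0,\frac d2)$ and $(0,d,\frac d2)$, which is attainable by Lemma~\ref{lem:attain}. The lower bound is attained by constant rewards.
\end{proof}

\subsection{Examples of Transformations and Compositions}

For $f(x)=\kappa x$ on $[0,1]$, we have $\varphi(t)=t^\kappa$ on $[1,e^b]$. This function is concave for $0\le\kappa\le1$ and convex otherwise. One of its envelopes is therefore $\varphi$ itself, and the other is the chord $1-\rho+\rho t$. In the original coordinates these become $\kappa u$ and $c_\kappa(u)$.

The second derivative of $c_\kappa$ has the sign of $\rho(1-\rho)$. So $c_\kappa$ is convex for $0\le\kappa\le1$ and concave otherwise, and the second envelope in Lemma~\ref{lem:soft1} leaves it unchanged. This proves Table~\ref{tab:soft}.

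The OR composition is convex and AND is concave. Each satisfies the corresponding second condition of Lemma~\ref{lem:conditions} by monotonicity of $\m_b$. Convex combinations satisfy the concave conditions by Lemma~\ref{lem:halfspace}.

\section{Proofs for the Transfer Library}

\begin{proof}[Proof of Theorem~\ref{thm:library}]
We treat lower bounds first. By the contraction property of Eq.~\eqref{eq:bellman}, changing $F$ uniformly by at most $B$ changes $\tQ-F(Q)$ by at most $B+B/(1-\gamma)$. The existence of a constant $c$ as in (ii) is therefore unaffected by bounded changes to $F$.

\emph{Sufficiency.} Let $F(x)=\max_{w\in W}w\cdot x$ with $W\subseteq\W^+$, and let $G$ be contained in the graph of $F$. For each $w\in W$, Lemma~\ref{lem:linear} gives $L(u)\ge w\cdot u$. Hence
\[
\tQ\ge Q_L\ge w\cdot r+h\,w\cdot u=w\cdot Q .
\]
Maximizing over $w$ proves sufficiency in (i), together with $Q_L\ge F(Q)$. Sufficiency in (ii) follows from the preceding paragraph.

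\emph{Necessity.} Suppose that $\tQ\ge F(Q)-c$ in every MDP.

\emph{Step 1: $F$ is close to a sublinear function.} Define
\[
\psi(v)=\inf\Big\{\sum_ip_iF(x^i):\ \sum_ip_ix^i=v\Big\},
\]
where the infimum is over finite convex combinations. Consider an MDP with one action, in which a state with reward $x$ leads with probability $p_i$ to an absorbing state with reward $x^i$. At the first state, $Q=x+h\sum_ip_ix^i$ and $\tQ=F(x)+h\sum_ip_iF(x^i)$. The hypothesis thus gives
\begin{equation}\label{eq:onestep}
F(x+hv)\le F(x)+h\,\psi(v)+c\qquad\text{for all }x,v\in\R^M .
\end{equation}
In particular $\psi>-\infty$. By its definition, $\psi$ is convex and $\psi\le F$.

By convexity, $(\psi(tv)-\psi(0))/t$ is nondecreasing in $t>0$. Let $\sigma(v)$ be its limit as $t\to\infty$. Comparing with $t=1$ gives $\psi(v)\le F(0)+\sigma(v)$. Iterating Eq.~\eqref{eq:onestep} from $x=0$ gives
\[
\psi(nhv)\le F(nhv)\le F(0)+n\big(h\psi(v)+c\big),
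\]
and so $\sigma(v)\le\psi(v)+c/h$. Thus $\sigma$ is finite. It is convex as a limit of convex functions, and positively homogeneous by construction. Combining these estimates with Eq.~\eqref{eq:onestep} at $x=0$, we find
\begin{equation}\label{eq:close}
\sigma-\frac ch\;\le\;F\;\le\;\sigma+(1+h)F(0)+c .
\end{equation}
Hence $F-\sigma$ is bounded, and $F=\sigma$ when $c=F(0)=0$. It remains to prove that $\sigma$ is lower-admissible. By the opening paragraph, $\sigma$ satisfies our hypothesis with some constant $c'$.

\emph{Step 2: The gradients of $\sigma$ inherit the bound.} Let $\sigma$ be differentiable at $x$, with gradient $w$. By homogeneity, for each $v$,
\[
\sigma(tx+v)=t\sigma(x)+w\cdot v+o(1)\qquad\text{as }t\to\infty .
\]
Take any MDP, and let $Q_w$ be its optimal value for the reward $w\cdot r$. Replace the primitive rewards by $r+tx$. The primitive values become $Q+tx/(1-\gamma)$, and
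\[
\sigma\Big(Q+\frac{tx}{1-\gamma}\Big)=\frac{t\sigma(x)}{1-\gamma}+w\cdot Q+o(1).
\]
The composite reward becomes $t\sigma(x)+w\cdot r+o(1)$, uniformly over the finitely many state-action pairs. Its optimal value is therefore $t\sigma(x)/(1-\gamma)+Q_w+o(1)$. Letting $t\to\infty$ gives $Q_w\ge w\cdot Q-c'$ in every MDP. By Lemma~\ref{lem:attain}, it follows that
\begin{equation}\label{eq:test}
w\cdot u-\tu\le c'/h
\end{equation}
whenever $(u,\tu)$ is a $b$-mean of two points $(v,w\cdot v)$ and $(v',w\cdot v')$.

\emph{Step 3: These gradients lie in $\W^+$.} Let $\mathbf 1$ be the all-ones vector. With equal weights, the $b$-mean of two points $z,z'$ is $\max\{z,z'\}+O(1)$. For $b<\infty$ and weights $(e^{-bt},1-e^{-bt})$, it is $\max\{z-t\mathbf 1,z'\}+O(1)$ as $t\to\infty$. Both errors are bounded uniformly in $z,z'$.

Suppose $w_i,w_k>0$ with $i\ne k$. Take $v=te_i/w_i$ and $v'=te_k/w_k$ with equal weights. Then $\tu=t$ and $w\cdot u=2t+O(1)$, contradicting Eq.~\eqref{eq:test} for large $t$.

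Now suppose that $b<\infty$, that $w_k$ is the only positive entry, and that $\eta=1-\sum_iw_i>0$. Take $v=t(\mathbf 1+\eta e_k/w_k)$ and $v'=0$, with weights $(e^{-bt},1-e^{-bt})$. Since $w\cdot v=t$, we get $\tu=O(1)$. On the other hand $u=t\eta e_k/w_k+O(1)$, so $w\cdot u=t\eta+O(1)$. This again contradicts Eq.~\eqref{eq:test}. Hence $w\in\W^+$.

\emph{Step 4: Recovering $\sigma$.} A finite convex function on $\R^M$ is differentiable on a dense set \citep[Theorem 25.5]{Rockafellar}. If $w$ is the gradient of $\sigma$ at $x$, then homogeneity gives $w\cdot x=\sigma(x)$, and convexity then gives $w\cdot v\le\sigma(v)$ for all $v$. The closure $W$ of the set of gradients is therefore compact. It is contained in $\W^+$, since $\W^+$ is closed. The continuous functions $\sigma$ and $v\mapsto\max_{w\in W}w\cdot v$ agree on a dense set, and hence everywhere. So $\sigma$ is lower-admissible.

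\emph{Upper bounds.} Sufficiency follows in the same way from the second inequality of Lemma~\ref{lem:linear}. For necessity, Step~1 uses only MDPs with one action, where values are linear in rewards. It therefore applies to $-F$, and produces a concave, positively homogeneous $\sigma$ with $F-\sigma$ bounded, and with $F=\sigma$ when $c=F(0)=0$. Step~2 then shows that $\tu-w\cdot u$ is bounded above on the same two-point means, for each gradient $w$ of $\sigma$.

If some $w_k<0$, take $v=te_k$ and $v'=0$ with equal weights. Then $\tu=O(1)$ and $w\cdot u=tw_k+O(1)$, a contradiction. If $b<\infty$ and $\sum_iw_i>1$, take $v=t\mathbf 1$ and $v'=0$ with weights $(e^{-bt},1-e^{-bt})$. Then $u=O(1)$ and $\tu=t(\sum_iw_i-1)+O(1)$, again a contradiction. Thus $w\in\W^-$, and Step~4 applied to $-\sigma$ shows that $\sigma$ is the minimum of these linear functions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
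For this primitive task, $hu=\gamma\E_{s'}\widehat V$, and the values of $y-x$ on $G$ are the values of $\Delta$. The weight $w=1$ lies in $\W^+\cap\W^-$, so Lemma~\ref{lem:linear} and Theorem~\ref{thm:main} give Eq.~\eqref{eq:residual}.

In the example, $\Delta=\widehat r$, so the outer width is $h$. The set $G$ is contained in the graph of $2x$ over $[0,1]$, and enlarging $G$ can only enlarge its hull. For $\beta=\infty$, Lemma~\ref{lem:std1} gives $L(u)=U(u)=2u$. For $\beta<\infty$, Table~\ref{tab:soft} gives $U(u)-L(u)\le c_2(u)-2u$. Writing $t=e^{-bu}$, we have
\[
e^{b(c_2(u)-2u)}=(1+e^b)\,t-e^bt^2\le\frac{(1+e^b)^2}{4e^b}=\cosh^2\frac b2 .
\]
The stated width follows, and the final estimate uses $\log\cosh x\le x^2/2$.
\end{proof}

\end{document}
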